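\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\e}{\mathrm{e}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}

\title{The Threshold for Learning $k$-SAT with One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-sample learning for the hard-SAT model. The input is a $k$-SAT formula of maximum degree $d$ and one satisfying assignment, drawn with probability proportional to $\e^{\beta\cdot\#\{\text{true variables}\}}$. The task is to estimate $\beta\in[-B,B]$. Galanis, Kalavasis and Kandiros introduced this problem, and Galanis, Goldberg and Zhang solved it under the local lemma condition $d\le(1+\e^{-B})^k/(\e k)$. For every fixed $B>0$, the known impossibility results required a degree larger than this by a factor exponential in $k$.

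We close the exponential gap and also determine the order of the next term: for every fixed $B>0$, the threshold degree is $(1+\e^{-B})^k\,\e^{\Theta(\sqrt k)}$. Both bounds are new. In particular, linear-time estimation remains possible a superpolynomial factor beyond the local lemma condition. At the two ends of the range we obtain more precise answers. The threshold is $(2/\e+o(1))2^k/k$ when $B\le1/(2\sqrt k)$, and it is exactly $k$ when $B>\ln(k-1)$.

For the positive result, we apply the local lemma at a smaller value of $\beta$ and combine it with a weighted form of the Satisfiability Coding Lemma. For the negative result, we construct formulas whose typical solutions all have the same Hamming weight, adapting an idea from recent depth-three circuits for Majority.
\end{abstract}

\section{Introduction}

A Markov Random Field on $n$ variables can reveal a great deal about its parameters through a single sample. Chatterjee \cite{Cha} made this precise for the Ising model, using the pseudo-likelihood estimator of Besag \cite{Bes}. In the Ising model every configuration has positive probability. Hard constraints change the problem, because they can prevent the sufficient statistic from fluctuating, and then the sample says nothing about the parameter.

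Galanis, Kalavasis and Kandiros \cite{GKK} showed that both behaviours occur for weighted $k$-SAT, depending on the degree of the formula. The purpose of this paper is to locate the transition between them.

\subsection{Results for $k$-SAT}

We use the notation of \cite{GKK}. We write $\Phi=\Phi_{n,k,d}$ for a CNF formula on variables $x_1,\dots,x_n$ in which each clause has exactly $k$ distinct variables and each variable lies in at most $d$ clauses. Its set of solutions $\Omega(\Phi)\subseteq\{0,1\}^n$ is assumed to be nonempty. Let $C(\sigma)$ be the number of ones in $\sigma$, which we call its \emph{weight}. The \emph{hard-SAT} distribution is
\[
\Pr_{\Phi,\beta}[\sigma]\propto \e^{\beta C(\sigma)},\qquad \sigma\in\Omega(\Phi).
\]
The learner receives $\Phi$, a bound $B\ge|\beta^*|$ and one sample $\sigma\sim\Pr_{\Phi,\beta^*}$, and must estimate $\beta^*$. The parameters $k,d,B$ stay fixed as $n\to\infty$.

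Theorem 1 of \cite{GKK} gives an estimator when $dk\lesssim(1+\e^{-B})^{k/6.45}$ and rules one out when $d\ge(k+1)2^{k-1}$. The strongest subsequent bounds are those of Galanis, Goldberg and Zhang, in the December 2026 version of \cite{GGZ}. They give an estimator when
\begin{equation}\label{eq:ggz}
d\le \frac{(1+\e^{-B})^k}{\e k}.
\end{equation}
For even $k$, they prove impossibility when $B>1$ and $d\ge k^3(1-\e^{1-B})^{-k}$, and when $B\ge k\ln2$ and $d\ge k^2/2$. They also observe that uniquely satisfiable formulas give impossibility at $d=\Theta(2^k/k)$. For every fixed $B>0$, these positive and negative bounds are exponentially far apart. At $B=1$, for instance, they are about $1.368^k$ and $2^k$.

Our main result improves both sides.

\begin{theorem}[Threshold for Parameter Estimation of Hard-SAT]\label{thm:main}
There are absolute constants $k_0$ and $K$ such that the following hold for all integers $d\ge3$ and reals $B>0$.
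\begin{itemize}
\item Suppose that $k\ge k_0$ and
\begin{equation}\label{eq:neg}
d\ \ge\ (1+\e^{-B})^k\cdot k^{K}\exp\Big(48\sqrt{k(1+B)\e^{-B}}\Big).
\end{equation}
Then there are $b\in(0,B)$ and formulas $\Phi=\Phi_{n,k,d}$, for infinitely many $n$, such that
\[
\big\|\Pr_{\Phi,\beta_1}-\Pr_{\Phi,\beta_2}\big\|_{\mathrm{TV}}\le \e^{-\Omega(n)}\qquad\text{for all }\beta_1,\beta_2\ge b.
\]
In particular, no estimator is consistent on $[b,B]$.

\item Suppose that $k\ge25$ and
\begin{equation}\label{eq:pos}
d\ \le\ \frac{(1+\e^{-\gamma})^{k+1}}{\e(k+1)},\qquad\text{where }\gamma=\max\Big\{0,\ B-\frac1{2\sqrt k}\Big\}.
\end{equation}
Then there are a linear-time estimator $\hat\beta_\sigma$ and a constant $c=c(k,d,B)>0$ such that, for all $\Phi=\Phi_{n,k,d}$, $|\beta^*|\le B$ and $t>0$,
\begin{equation}\label{eq:tail}
\Pr_{\Phi,\beta^*}\big[|\hat\beta_\sigma-\beta^*|\ge t\big]\le 3dk\,\e^{-cnt^2}.
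\end{equation}
In particular, for every $\epsilon>0$ the error is $O(1/\sqrt n)$ with probability at least $1-\epsilon$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:pos} is implied by \eqref{eq:ggz}. Indeed, \eqref{eq:ggz} forces $(1+\e^{-B})^k>\e$, and so $(1+\e^{-B})/(k+1)>1/k$. For fixed $B$, the new condition allows degrees that are larger by a factor $\e^{\Omega(\sqrt k)}$.

To compare our two bounds, call a degree $d$ \emph{learnable} for $(k,B)$ if some estimator, of any running time, has error tending to $0$ in probability as $n\to\infty$, uniformly over all $\Phi_{n,k,d}$ and $|\beta^*|\le B$. Let $d^*(k,B)$ be the least degree that is not learnable.

\begin{corollary}[Location of the Threshold]\label{cor:main}
The threshold $d^*=d^*(k,B)$ satisfies the following.
\begin{enumerate}
\item[(a)] If $0<B\le 1/(2\sqrt k)$, then $d^*=\big(2/\e+O(k^{-1/2})\big)\,2^k/k$.
\item[(b)] If $B>0$ is fixed and $k\to\infty$, then $d^*=(1+\e^{-B})^k\,\e^{\Theta(\sqrt k)}$.
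\item[(c)] If $k\ge3$ and $B>\ln(k-1)$, then $d^*=k$.
\item[(d)] Uniformly over $B>0$, we have $\ln d^*=\Lambda+O(\sqrt{\Lambda\ln k}+\ln k)$ as $k\to\infty$, where $\Lambda=k\ln(1+\e^{-B})$.
\end{enumerate}
\end{corollary}

The value in (a) agrees, including the leading constant, with the satisfiability threshold for bounded-degree formulas \cite{GST}. The window in (a) has the correct order. For large $k$, substituting $B=100/\sqrt k$ in \eqref{eq:neg} already gives $d^*\le2^k\e^{-\sqrt k}$.

We do not determine the constant in the $\Theta(\sqrt k)$ term, and our lower bound on it depends on $B$. We have also not optimised $k_0$ or $K$ (the proof gives $K=300$). As a result, the impossibility bound of \cite{GGZ} remains better in part of the range where $\Lambda=O(\ln k)$ and $B\le\ln(k-1)$.

\subsection{Related Work}

\paragraph{Parameter Estimation under Hard Constraints.}
Bhattacharya and Ramanan \cite{BR} studied single-sample estimation for the hard-core model and for $H$-colorings. Chauhan and Panageas \cite{CP} treat Ising models restricted to the solutions of a $k$-SAT formula. Truncated Boolean product distributions are learned from many samples in \cite{FKT,CP2}.

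The papers closest to this one are \cite{GKK,GGZ}. We use the same estimator as they do, the reduction to flippable variables from \cite{GKK}, and the concentration argument for the first derivative from \cite{GGZ}. The hard instances of \cite{GGZ} use a cyclic structure to put almost all of the probability on the all-ones assignment. Ours are also cyclic, but for fixed $B$ and large $k$ they spread the probability over exponentially many assignments of equal weight. This is what yields the correct exponent.

\paragraph{Extremal Results for CNF Formulas.}
We adapt three ideas from this area. Lemma~\ref{lem:coding} is a weighted version of the Satisfiability Coding Lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, and its proof follows theirs. Lemma~\ref{lem:lll} extends to biased measures the way Gebauer, Szab\'o and Tardos \cite{GST} apply the lopsided local lemma; see also Berman, Karpinski and Scott \cite{BKS}. Finally, Lemma~\ref{lem:gadget} fixes a Hamming weight by requiring blocks to have pairwise distinct weights. This idea appears in the depth-three circuits for Majority of Lecomte and Ramakrishnan \cite{LR}, who use shifted weights modulo the number of blocks. We need a version for biased measures with few clauses.

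\section{Overview: the Cost of Suppressing Fluctuations}\label{sec:overview}

Put
\[
p_\beta=\frac{1}{1+\e^{-\beta}},\qquad q_\beta=1-p_\beta,\qquad v_\beta=p_\beta q_\beta ,
\]
and note that $v_\beta$ decreases in $|\beta|$. Let $\mu_\beta$ be the product measure under which each variable equals $1$ with probability $p_\beta$. Then $\Pr_{\Phi,\beta}$ is $\mu_\beta$ conditioned on $\Omega(\Phi)$.

A variable is \emph{flippable} in a solution $\sigma$ if changing that variable alone gives another solution. Let $\calF(\sigma)\subseteq[n]$ index the flippable variables. Each $i\notin\calF(\sigma)$ has a \emph{critical clause}, that is, a clause whose only true literal under $\sigma$ is on $x_i$. The negative log-pseudo-likelihood and its first two derivatives in $\beta$ are
\[
\phi(\beta;\sigma)=\sum_{i\in\calF(\sigma)}\big(\ln(1+\e^\beta)-\beta\sigma_i\big),\quad
\phi_1(\beta;\sigma)=\sum_{i\in\calF(\sigma)}(p_\beta-\sigma_i),\quad
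\phi_2(\beta;\sigma)=v_\beta|\calF(\sigma)|.
\]
The estimator $\hat\beta_\sigma$ minimises $\phi$ over $[-B,B]$, with $\hat\beta_\sigma=0$ if $\calF(\sigma)$ is empty. If $F_j$ flippable variables take the value $j$, then $\hat\beta_\sigma$ is $\ln(F_1/F_0)$ truncated to $[-B,B]$. It can therefore be computed in linear time.

The next two lemmas give criteria for the success and the failure of estimation. The first is essentially contained in \cite{GGZ}, and we include its proof in Appendix~\ref{app:mpl}.

\begin{lemma}\label{lem:mpl}
Let $\Phi=\Phi_{n,k,d}$ and $|\beta^*|\le B$. If $\Pr_{\Phi,\beta^*}[|\calF(\sigma)|<an]\le\e^{-a'n}$ for some $a,a'>0$, then \eqref{eq:tail} holds with a constant $c>0$ depending only on $k,d,B,a,a'$.
\end{lemma}

\begin{lemma}\label{lem:freeze}
Let $G$ be the set of solutions of $\Phi$ of maximum weight. If $\mu_b(\Omega(\Phi)\setminus G)\le\eta\,\mu_b(G)$, then $\|\Pr_{\Phi,\beta_1}-\Pr_{\Phi,\beta_2}\|_{\mathrm{TV}}\le2\eta$ for all $\beta_1,\beta_2\ge b$.
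\end{lemma}
\begin{proof}
The ratio $\mu_\beta(\Omega(\Phi)\setminus G)/\mu_\beta(G)$ is nonincreasing in $\beta$, and $\mu_\beta$ conditioned on $G$ is uniform. Hence, for every $\beta\ge b$, the distribution $\Pr_{\Phi,\beta}$ is within distance $\eta$ of the uniform distribution on $G$.
\end{proof}

Informally, the term $\sqrt k$ comes from comparing two costs. Fix $\beta>0$, and say that a set of measure $\e^{-sn}$ under $\mu_\beta$ has \emph{cost} $s$. Using clauses of width $k$ to stop the weight from fluctuating has cost $\Theta(1/k)$: Lemma~\ref{lem:coding} is the lower bound and Lemma~\ref{lem:gadget} is the upper bound. On the other hand, suppose that $d\approx(1+\e^{-(\beta-h)})^k$. Then the local lemma applies at the parameter $\beta-h$, and assignments that are typical for this parameter have cost $\Theta(h^2)$. The cheaper kind of solution dominates, so the transition is at $h=\Theta(1/\sqrt k)$. Such a shift changes the degree by a factor $\e^{\Theta(\sqrt k)}$.

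\section{Proof of Theorem~\ref{thm:main}: the Estimator}

The analyses in \cite{GKK,GGZ} use the local lemma to bound the probability of local events under $\Pr_{\Phi,\beta^*}$. In our range of degrees, its hypothesis can fail at $\beta^*$. We instead compare two global quantities: the measure of the solutions with few flippable variables, and the measure of all solutions.

\subsection{Solutions with few flippable variables}

The following bound makes no assumption on the degree.

\begin{lemma}\label{lem:coding}
For every $\Phi=\Phi_{n,k,d}$ with $k\ge2$ and every $\beta\ge0$,
\[
\sum_{\sigma\in\Omega(\Phi)}\mu_\beta(\sigma)\,q_\beta^{|\calF(\sigma)|/(k-1)}\le\exp(-2v_\beta n/k).
\]
\end{lemma}
\begin{proof}
Write $p=p_\beta$, $q=q_\beta$, $\alpha=k/(k-1)$ and $S=p^\alpha+q^\alpha\le1$. Define a distribution $\rho$ on $\{0,1\}$ by $\rho(1)=p^\alpha/S$ and $\rho(0)=q^\alpha/S$. Both values are at least $q^\alpha$.

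Generate an assignment by visiting the variables in a uniformly random order. Call the current variable \emph{forced} if it lies in a clause whose other literals have all been set to false. In that case, set it to satisfy the first such clause. Otherwise, draw its value from $\rho$.

Fix $\sigma\in\Omega(\Phi)$ and an order. While the process agrees with $\sigma$, every forced value also agrees with $\sigma$, because $\sigma$ is a solution. The process therefore outputs $\sigma$ with probability $\prod_{i\in U}\rho(\sigma_i)$, where $U$ is the set of unforced variables determined by $\sigma$ and the order. A variable outside $\calF(\sigma)$ comes last in a given critical clause with probability $1/k$, so it lies in $U$ with probability at most $1-1/k=1/\alpha$. Averaging over the order and using Jensen's inequality,
\[
\Pr[\text{output is }\sigma]\ \ge\ \prod_{i=1}^n\rho(\sigma_i)^{\Pr[i\in U]}
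\ \ge\ \prod_{i=1}^n\rho(\sigma_i)^{1/\alpha}\prod_{i\in\calF(\sigma)}\rho(\sigma_i)^{1/k}
\ \ge\ S^{-n/\alpha}\mu_\beta(\sigma)\,q^{|\calF(\sigma)|/(k-1)}.
\]
These probabilities add up to at most $1$, so the sum in the statement is at most $S^{n/\alpha}$. By concavity,
\[
S=p\cdot p^{1/(k-1)}+q\cdot q^{1/(k-1)}\le(p^2+q^2)^{1/(k-1)}=(1-2v_\beta)^{1/(k-1)}.
\]
Hence $S^{n/\alpha}\le(1-2v_\beta)^{n/k}\le\exp(-2v_\beta n/k)$.
\end{proof}

\subsection{The measure of the solution set}

We start at a parameter $g$ where the lopsided local lemma applies. The proof of the next lemma is in Appendix~\ref{app:lll}.

\begin{lemma}\label{lem:lll}
Let $k\ge25$, $d\ge3$ and $g\ge0$ satisfy $\e d(k+1)p_g^{k+1}\le1$. For every $\Phi=\Phi_{n,k,d}$ there is a product measure $\pi$, with marginals $\pi_i=\pi(x_i=1)$, such that
\[
|\pi_i-p_g|\le q_g/k\ \text{ for all }i,\qquad\text{and}\qquad\pi(\Omega(\Phi))\ge\exp(-0.4\,v_gn/k).
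\]
\end{lemma}

A change of measure carries this bound to larger parameters.

\begin{lemma}\label{lem:mass}
Under the assumptions of Lemma~\ref{lem:lll}, every $\beta\in[g,\,g+\frac1{2\sqrt k}]$ satisfies
\[
\mu_\beta(\Omega(\Phi))\ge\exp(-1.9\,v_\beta n/k).
\]
\end{lemma}
\begin{proof}
Let $h=\beta-g\le1/(2\sqrt k)\le0.1$. We have $\frac{\mathrm d}{\mathrm dt}p_t=v_t\le v_g$ for $t\ge g$, and $|\frac{\mathrm d}{\mathrm dt}\ln v_t|=|q_t-p_t|\le1$. So $0\le p_\beta-p_g\le hv_g$ and $v_g\le\e^{0.1}v_\beta$. Since $q_g\le2v_g$ and $k\ge25$, the measure $\pi$ of Lemma~\ref{lem:lll} satisfies
\[
|\pi_i-p_\beta|\le v_g\Big(\frac1{2\sqrt k}+\frac2k\Big)\le\frac{0.9\,v_g}{\sqrt k},
\qquad\text{and hence}\qquad
\frac{(\pi_i-p_\beta)^2}{v_\beta}\le\frac{0.81\,\e^{0.1}v_g}{k}\le\frac{0.9\,v_g}{k}.
\]
With $\Omega=\Omega(\Phi)$, the Cauchy--Schwarz inequality gives
\[
\pi(\Omega)^2\le\mu_\beta(\Omega)\sum_{\sigma\in\{0,1\}^n}\frac{\pi(\sigma)^2}{\mu_\beta(\sigma)}
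=\mu_\beta(\Omega)\prod_{i=1}^n\Big(1+\frac{(\pi_i-p_\beta)^2}{v_\beta}\Big)
\le\mu_\beta(\Omega)\exp(0.9\,v_gn/k).
\]
Therefore $\mu_\beta(\Omega)\ge\exp(-1.7\,v_gn/k)$. The lemma follows because $1.7\,\e^{0.1}<1.9$.
\end{proof}

\subsection{Combining the two bounds}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
We verify the hypothesis of Lemma~\ref{lem:mpl}. Negating all literals and complementing $\sigma$ changes the sign of $\beta^*$ and preserves $\calF(\sigma)$, so we may assume that $\beta:=\beta^*\ge0$.

Let $g=\min\{\beta,\gamma\}$. Then $0\le\beta-g\le1/(2\sqrt k)$, and \eqref{eq:pos} gives $\e d(k+1)p_g^{k+1}\le1$ because $p_g\le p_\gamma$. Dividing the bound of Lemma~\ref{lem:coding} by that of Lemma~\ref{lem:mass}, we obtain
\[
\E_{\Phi,\beta}\Big[q_\beta^{|\calF(\sigma)|/(k-1)}\Big]\le\exp\Big(-\frac{v_\beta n}{10k}\Big)\le\exp\Big(-\frac{v_Bn}{10k}\Big).
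\]
Set $a=v_B/(40(1+B))$. We have $\ln(1/q_\beta)\le1+B$ and $1/(k-1)\le2/k$. So whenever $|\calF(\sigma)|<an$, the quantity inside the expectation is at least $\exp(-v_Bn/(20k))$. By Markov's inequality,
\[
\Pr_{\Phi,\beta}\big[|\calF(\sigma)|<an\big]\le\exp\Big(-\frac{v_Bn}{20k}\Big).
\]
Lemma~\ref{lem:mpl} now gives \eqref{eq:tail}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the Negative Result}

\subsection{A constant-weight gadget}

Let $H(q)=-q\ln q-(1-q)\ln(1-q)$. Prescribing the weight of every block of $L$ variables loses a factor of order $\sqrt L$ in measure per block. Following the idea in \cite{LR}, we prescribe only the \emph{set} of weights of several blocks. The total weight is still determined, and the freedom to permute the weights reduces the loss to a constant per block.

\begin{lemma}\label{lem:gadget}
Let $b\ge0$, $q=q_b$, and let $L\ge1$ be an integer. There are an integer $1\le r\le L$ and a CNF formula $\Psi$ on $rL$ variables such that:
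\begin{enumerate}
\item[(i)] $\Psi$ has at most $3rL\,\e^{2LH(q)}$ clauses, each with at most $2L$ variables;
\item[(ii)] all solutions of $\Psi$ have the same number of zeros, and this number is at most $qrL$;
\item[(iii)] $\mu_b(\Omega(\Psi))\ge\e^{-5r}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:gadget}.

\subsection{The cyclic construction}

The clauses of $\Psi$ may have fewer than $k$ variables. We pad them with control variables, so that they take effect when the controls are true. Further clauses make the controls true unless a neighbouring part of the assignment has unusually many zeros.

\begin{lemma}\label{lem:construction}
There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$ and $0\le b\le\ln k$. For infinitely many $n$ there is a $k$-SAT formula $\Phi$ on $n$ variables, of maximum degree at most
\begin{equation}\label{eq:degree}
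(1+\e^{-b})^k\cdot k^{299}\exp\Big(48\sqrt{k(1+b)\e^{-b}}\Big),
\end{equation}
whose set $G$ of maximum-weight solutions is nonempty and satisfies $\mu_b(\Omega(\Phi)\setminus G)\le\e^{-n/k}\mu_b(G)$.
\end{lemma}
\begin{proof}
Write $p=p_b$ and $q=q_b$, and set
\[
\kappa=\frac{1+b}{k},\qquad L=\Big\lceil\frac1{3\kappa}\Big\rceil,\qquad\delta=6\sqrt{\kappa q}+36\kappa .
\]
We have $1/k\le\kappa\le(1+\ln k)/k$. So for $k_0$ large enough, $2L\le k$ and $1/k\le\delta\le1/8$. Also,
\begin{equation}\label{eq:delta}
\delta^2=6\sqrt{\kappa q}\,\delta+36\kappa\delta\ge36\kappa(q+\delta).
\end{equation}

\emph{Step 1: copies of the gadget.}
Take $r$ and $\Psi$ from Lemma~\ref{lem:gadget}. Since $rL\le k^2$, there is a multiple $N$ of $rL$ with $k^2\le N\le2k^2$. Let $\Psi_N$ consist of $N/(rL)$ copies of $\Psi$ on disjoint variables. We have $H(q)=\ln(1/p)+bq\le(1+b)\ln(1/p)$ and $H(q)\le\ln2$, which give $\e^{2LH(q)}\le4p^{-2k/3}\le4p^{-k}$. Thus $\Psi_N$ has at most $12Np^{-k}$ clauses, each with at most $k$ variables. All its solutions have the same number $M\le qN$ of zeros, and
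\begin{equation}\label{eq:psiN}
\mu_b(\Omega(\Psi_N))\ge\e^{-5N/L}\ge\e^{-15\kappa N}.
\end{equation}

\emph{Step 2: a covering family.}
Let $U\subseteq[N]$ have size at least $(p-\delta)N$. Since $k/N\le\delta$, a uniformly random $(k-1)$-subset of $[N]$ lies in $U$ with probability at least
\[
\Big(\frac{|U|-k}{N}\Big)^{k-1}\ge(p-2\delta)^k\ge p^k(1-4\delta)^k\ge p^k\e^{-8\delta k}=:\theta .
\]
Draw $\lceil N/\theta\rceil$ such subsets independently. The probability that some such $U$ contains none of them is at most $2^N\e^{-N}<1$. Hence there is a family $\calS$ of at most $2N/\theta$ sets of size $k-1$ such that every $U\subseteq[N]$ with $|U|\ge(p-\delta)N$ contains a member of $\calS$.

\emph{Step 3: the formula.}
Let $T\ge2$. The formula $\Phi$ has $T$ \emph{cells}, indexed by $i\in\mathbb Z_T$. Cell $i$ has \emph{data} variables $x_{i,1},\dots,x_{i,N}$ and \emph{control} variables $z_{i,1},\dots,z_{i,k}$, so $n=T(N+k)\le2TN$. For each $i$ we include two kinds of clauses.
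\begin{itemize}
\item[(A)] For each clause $c$ of $\Psi_N$, written on the data variables of cell $i$ and having $w\le k$ literals, we include $c\vee\neg z_{i,1}\vee\dots\vee\neg z_{i,k-w}$.
\item[(B)] For each $S\in\calS$ and $j\in[k]$, we include $z_{i+1,j}\vee\bigvee_{s\in S}\neg x_{i,s}$.
\end{itemize}
Every clause has exactly $k$ distinct variables. Each variable occurs in clauses of kind (A) for at most one index $i$, and likewise for kind (B). The maximum degree is therefore at most
\[
12Np^{-k}+\frac{2kN}{\theta}\le\frac{8k^3}{\theta}
=8k^3p^{-k}\exp\Big(48\sqrt{k(1+b)q}+288(1+b)\Big).
\]
Here $q\le\e^{-b}$, and $8k^3\e^{288(1+b)}\le8\e^{288}k^{291}\le k^{299}$ for $k_0$ large enough. This proves \eqref{eq:degree}.

\emph{Step 4: the solutions.}
Fix a solution of $\Phi$, and call a cell \emph{active} if all of its controls equal $1$. By (B) and the choice of $\calS$,
\begin{equation}\label{eq:trigger}
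\text{if the data of cell $i$ contain at most $(q+\delta)N$ zeros, then cell $i+1$ is active.}
\end{equation}
By (A), the data of an active cell satisfy $\Psi_N$, and so contain $M\le qN$ zeros. By \eqref{eq:trigger}, the next cell is active as well. Hence either all cells are active or none is.

Conversely, if all controls equal $1$ and the data of every cell satisfy $\Psi_N$, then all clauses are satisfied. Let $G$ be the set of these assignments. Each of them has exactly $MT$ zeros. In any other solution no cell is active, so by \eqref{eq:trigger} the data of every cell contain more than $(q+\delta)N>M$ zeros. Thus $G$ is the set of maximum-weight solutions.

\emph{Step 5: their measure.}
Since $p^k\ge\e^{-k}\ge\e^{-\kappa N}$, the bound \eqref{eq:psiN} gives $\mu_b(G)\ge\e^{-16\kappa NT}$. The cells are independent under $\mu_b$, so the Chernoff bound and \eqref{eq:delta} give
\[
\mu_b(\Omega(\Phi)\setminus G)\le\Pr\big[\mathrm{Bin}(N,q)>(q+\delta)N\big]^T\le\exp\Big(-\frac{\delta^2NT}{2(q+\delta)}\Big)\le\e^{-18\kappa NT}.
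\]
The ratio of the two measures is at most $\e^{-2\kappa NT}\le\e^{-n/k}$.
\end{proof}

\subsection{Completing the proofs}

Two simpler constructions handle very large and very small $B$. Both are proved in Appendix~\ref{app:simple}.

\begin{lemma}\label{lem:horn}
Let $k\ge3$ and $b>\ln(k-1)$. For every $n\ge k$ there is a formula $\Phi=\Phi_{n,k,k}$, satisfied by the all-ones assignment $\mathbf 1$, such that $\mu_b(\Omega(\Phi)\setminus\{\mathbf 1\})/\mu_b(\mathbf 1)\le\e^{-\Omega(n)}$ as $n\to\infty$.
\end{lemma}

Let $f(k)$ be the largest $d$ such that all $k$-SAT formulas of maximum degree at most $d$ are satisfiable. By \cite[Theorem 1.1]{GST},
\begin{equation}\label{eq:gst}
f(k)=\big(2/\e+O(k^{-1/2})\big)\,2^k/k .
\end{equation}
Matthews and Paturi \cite{MP} related $f(k)$ to uniquely satisfiable formulas. The following weak form of that relation is enough for us.

\begin{lemma}\label{lem:unique}
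For $k\ge3$ and infinitely many $n$, some formula $\Phi_{n,k,f(k)+k+1}$ has exactly one solution.
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Take $K=300$ and $k_0$ as in Lemma~\ref{lem:construction}. If $B>\ln(k-1)$, choose $b\in(\ln(k-1),B)$. Since \eqref{eq:neg} implies $d\ge k$, the result follows from Lemmas~\ref{lem:horn} and~\ref{lem:freeze}.

Otherwise $B\le\ln k$. By continuity, there is $b\in(0,B)$ for which \eqref{eq:degree} is at most the right-hand side of \eqref{eq:neg}. The result then follows from Lemmas~\ref{lem:construction} and~\ref{lem:freeze}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We begin with (c). A formula $\Phi_{n,k,d}$ has at most $dn/k$ clauses, and under a given solution each clause is critical for at most one variable. So if $d<k$, every solution has at least $n/k$ flippable variables, and Lemma~\ref{lem:mpl} applies. Hence $d^*\ge k$ for every $B$. For $B>\ln(k-1)$, Lemmas~\ref{lem:horn} and~\ref{lem:freeze} give $d^*\le k$.

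For the other parts we may assume that $k\ge\max\{k_0,25\}$. Let $D_-$ and $D_+$ be the right-hand sides of \eqref{eq:pos} and \eqref{eq:neg}. Theorem~\ref{thm:main} and the bound $d^*\ge k$ give $D_-<d^*\le\lceil D_+\rceil$.

In (a) we have $\gamma=0$, so $D_-=2^{k+1}/(\e(k+1))$. Lemma~\ref{lem:unique} gives $d^*\le f(k)+k+1$, and the claim follows from \eqref{eq:gst}.

In (b), the upper bound holds because $(1+B)\e^{-B}\le1$. For the lower bound, note that $-\frac{\mathrm d}{\mathrm dt}\ln(1+\e^{-t})=q_t\ge q_B$ for $t\le B$. Once $1/(2\sqrt k)\le B$, this gives
\[
D_-\ge(1+\e^{-B})^k\cdot\frac{\exp(q_B\sqrt k/2)}{\e(k+1)}.
\]

In (d), the lower bound follows from $D_-\ge\e^{\Lambda}/(\e(k+1))$. The upper bound follows from (c) when $B>\ln(k-1)$. Otherwise $k(1+B)\e^{-B}\le2\Lambda(1+\ln k)$, and it follows from $d^*\le\lceil D_+\rceil$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
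\bibitem{BKS} P. Berman, M. Karpinski and A. D. Scott. Approximation hardness and satisfiability of bounded occurrence instances of SAT. ECCC report, 2003.
\bibitem{Bes} J. Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. Royal Statistical Society B} 36, 1974.
\bibitem{BR} B. B. Bhattacharya and K. Ramanan. Parameter estimation for undirected graphical models with hard constraints. \emph{IEEE Trans. Information Theory} 67, 2021.
\bibitem{Cha} S. Chatterjee. Estimation in spin glasses: a first step. \emph{Annals of Statistics} 35, 2007.
\bibitem{CP} R. Chauhan and I. Panageas. Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv:2509.20993, 2025.
\bibitem{CP2} R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889, 2026.
\bibitem{ES} P. Erd\H{o}s and J. Spencer. Lopsided Lov\'asz local lemma and Latin transversals. \emph{Discrete Applied Mathematics} 30, 1991.
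\bibitem{FKT} D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. \emph{COLT}, 2020.
\bibitem{GGZ} A. Galanis, L. A. Goldberg and X. Zhang. One-shot learning for $k$-SAT. arXiv:2502.07135, version of December 2026. Earlier versions: \emph{ICALP} 2025 and \emph{Information and Computation} 307, 2025.
\bibitem{GKK} A. Galanis, A. Kalavasis and A. V. Kandiros. Learning hard-constrained models with one sample. \emph{SODA}, 2024. arXiv:2311.03332.
\bibitem{GST} H. Gebauer, T. Szab\'o and G. Tardos. The local lemma is asymptotically tight for SAT. \emph{J. ACM} 63, 2016. arXiv:1006.0744.
\bibitem{LR} V. Lecomte and P. Ramakrishnan. Optimal shallow circuits for Majority. arXiv:2609.34029, 2026.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{MP} W. Matthews and R. Paturi. Uniquely satisfiable $k$-SAT instances with almost minimal occurrences of each variable. \emph{SAT}, 2010.
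\bibitem{PPZ} R. Paturi, P. Pudl\'ak and F. Zane. Satisfiability coding lemma. \emph{FOCS}, 1997.
\end{thebibliography}

\appendix

\section{Remaining proofs for the estimator}

\subsection{From flippable variables to estimation}\label{app:mpl}

\begin{proof}[Proof of Lemma~\ref{lem:mpl}]
We follow \cite{GGZ}. Each variable shares a clause with at most $d(k-1)$ others. So $[n]$ can be split into $dk$ classes, some possibly empty, such that no clause meets a class twice.

Condition on the values of all variables outside one class. This determines which variables in the class are flippable, and those variables are then independent and equal to $1$ with probability $p_{\beta^*}$. Apply Hoeffding's inequality to the contribution of each class to $\phi_1(\beta^*;\sigma)$. A union bound over the classes gives, for $s>0$,
\[
\Pr_{\Phi,\beta^*}\big[|\phi_1(\beta^*;\sigma)|\ge s\big]\le2dk\exp\Big(-\frac{2s^2}{d^2k^2n}\Big).
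\]

Suppose that $|\calF(\sigma)|\ge an$. Then $\phi_2\ge v_Ban$ on $[-B,B]$. The optimality of $\hat\beta_\sigma$ gives $\phi_1(\hat\beta_\sigma;\sigma)(\hat\beta_\sigma-\beta^*)\le0$, and therefore
\[
v_Ban\,(\hat\beta_\sigma-\beta^*)^2\le\big(\phi_1(\hat\beta_\sigma;\sigma)-\phi_1(\beta^*;\sigma)\big)(\hat\beta_\sigma-\beta^*)\le|\phi_1(\beta^*;\sigma)|\,|\hat\beta_\sigma-\beta^*|.
\]
It follows that
\[
\Pr_{\Phi,\beta^*}\big[|\hat\beta_\sigma-\beta^*|\ge t\big]\le2dk\exp\Big(-\frac{2v_B^2a^2}{d^2k^2}\,nt^2\Big)+\e^{-a'n}.
\]
The left-hand side vanishes for $t>2B$. So \eqref{eq:tail} holds with $c=\min\{2v_B^2a^2/(dk)^2,\ a'/(4B^2)\}$.
\end{proof}

\subsection{The lopsided local lemma for a biased measure}\label{app:lll}

We use the lopsided local lemma in the following form.

\begin{lemma}[{\cite{ES}; see also \cite[Section 5.1]{AS}}]\label{lem:lopsided}
Let $A_1,\dots,A_m$ be events and let $\Gamma(j)\subseteq[m]\setminus\{j\}$. Suppose that $\Pr[A_j\cap E]\le\Pr[A_j]\Pr[E]$ whenever $E=\bigcap_{l\in J}\overline{A_l}$ for a set $J$ disjoint from $\Gamma(j)\cup\{j\}$. If $y\in(0,1)$ satisfies $\Pr[A_j]\le y(1-y)^{|\Gamma(j)|}$ for all $j$, then $\Pr[\bigcap_j\overline{A_j}]\ge(1-y)^m$.
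\end{lemma}

For a CNF formula under a product measure, let $A_c$ be the event that the clause $c$ is false. Let $\Gamma(c)$ consist of the clauses that contain the negation of a literal of $c$. Making a literal of $c$ true cannot falsify a clause outside $\Gamma(c)$. Conditioning on $A_c$ therefore cannot increase the probability that a given set of such clauses is satisfied, so the first hypothesis of Lemma~\ref{lem:lopsided} holds.

\begin{proof}[Proof of Lemma~\ref{lem:lll}]
Write $p=p_g\ge1/2$, $q=q_g$ and $y=\e p^k$. By assumption,
\begin{equation}\label{eq:y}
yd\le\frac1{p(k+1)},\qquad\text{and so}\qquad y\le\frac1{39}.
\end{equation}
For a literal $\ell$, let $a(\ell)$ be the number of clauses containing $\ell$, divided by $d$. Put $a_i=a(x_i)\in[0,1]$, so that $a(\neg x_i)\le1-a_i$. Define
\[
\pi_i=p+\frac{q(1-2a_i)}{k}.
\]
Then $|\pi_i-p|\le q/k$, and in particular $\pi_i\in(0,1)$.

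We claim that every literal $\ell$ satisfies
\begin{equation}\label{eq:literal}
\pi(\ell\text{ is false})\ \le\ p+\frac{p-a(\neg\ell)}{k}\ \le\ y^{1/k}(1-y)^{d\,a(\neg\ell)}.
\end{equation}
For $\ell=\neg x_i$, the first inequality reads $q(1-2a_i)\le p-a_i$. This is equivalent to $a_i(1-2q)\le1-2q$, which is true. For $\ell=x_i$, we use $q\le p$ and $2q\le1$ to get
\[
1-\pi_i=q+\frac{2qa_i-q}{k}\le p+\frac{a_i-q}{k}\le p+\frac{p-a(\neg x_i)}{k}.
\]
For the second inequality in \eqref{eq:literal}, multiply the bounds
\[
y^{1/k}\ge\frac{p(k+1)}{k}\qquad\text{and}\qquad(1-y)^{d\,a(\neg\ell)}\ge1-yd\,a(\neg\ell)\ge1-\frac{a(\neg\ell)}{p(k+1)}>0 .
\]

Now multiply \eqref{eq:literal} over the $k$ literals of a clause $c$. Since $|\Gamma(c)|\le\sum_{\ell\in c}d\,a(\neg\ell)$, we obtain $\pi(A_c)\le y(1-y)^{|\Gamma(c)|}$. There are at most $dn/k$ clauses, so Lemma~\ref{lem:lopsided} and \eqref{eq:y} give
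\begin{equation}\label{eq:piOmega}
-\ln\pi(\Omega(\Phi))\le\frac{y}{1-y}\cdot\frac{dn}{k}\le\frac{39}{38}\cdot\frac{1}{(k+1)p^2q}\cdot\frac{v_gn}{k}.
\end{equation}

It remains to check that $(k+1)p^2q\ge2.7$. If $1/2\le p\le4/5$, then $p^2q\ge1/8$, and $k+1\ge26$ suffices. Suppose that $p>4/5$. The assumption of the lemma gives $(k+1)\ln(1/p)\ge\ln(\e d(k+1))\ge\ln(78\e)>5.3$. Since $q/p\ge\ln(1/p)$, we get $(k+1)p^2q\ge5.3\,p^3>2.7$. In both cases the right-hand side of \eqref{eq:piOmega} is at most $0.4\,v_gn/k$.
\end{proof}

\section{Remaining proofs for the negative results}

\subsection{The constant-weight gadget}\label{app:gadget}

We use two standard estimates \cite[Chapter 10, \S11]{MS}, valid for $q\le1/2$ and $0<j<L$ respectively:
\begin{equation}\label{eq:binom}
\sum_{0\le i\le qL}\binom Li\le\e^{LH(q)},\qquad\qquad\binom Lj\ge\frac{\e^{LH(j/L)}}{\sqrt{8j(1-j/L)}}.
\end{equation}

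\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $p=1-q\ge1/2$. If $qL<1$, take $r=1$ and let $\Psi$ consist of $L$ unit clauses that set every variable to $1$. Then (i) and (ii) hold, and $\mu_b(\Omega(\Psi))=p^L\ge\e^{-2qL}\ge\e^{-2}$.

Now assume that $qL\ge1$, and set
\[
s=\lfloor qL\rfloor,\qquad r=\lfloor\sqrt{qL}\rfloor,\qquad W=\{s-r+1,\dots,s\}.
\]
We have $1\le r\le s\le L/2$. Divide the $rL$ variables into $r$ blocks of size $L$. The formula $\Psi$ expresses that the numbers of zeros in the blocks are distinct elements of $W$. It has the following clauses.
\begin{itemize}
\item For each block and each set of $s+1$ of its variables, the disjunction of those variables. These clauses allow at most $s$ zeros in a block.
\item For each block and each assignment to it with at most $s-r$ zeros, the clause of width $L$ that forbids this assignment.
\item For each pair of blocks and each pair of assignments to them with the same number $j\in W$ of zeros, the clause of width $2L$ that forbids this pair.
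\end{itemize}
Let $A=\e^{LH(q)}$. By \eqref{eq:binom} and $\binom L{s+1}\le L\binom Ls$, there are at most $rLA+rA+r^2A^2\le3rLA^2$ clauses. This proves (i). Since $|W|=r$, every solution has exactly $\sum_{j\in W}j\le qrL$ zeros. This proves (ii).

For (iii), let $P_j=\binom Ljq^jp^{L-j}$ be the probability that a block has $j$ zeros. Every $j\in W$ satisfies $1\le j\le qL$ and $|j-qL|\le\sqrt{qL}$. The binary relative entropy obeys $\mathrm{KL}(u\,\|\,q)\le(u-q)^2/(pq)$, so $L\cdot\mathrm{KL}(j/L\,\|\,q)\le1/p\le2$. Using \eqref{eq:binom} and $\sqrt{qL}\le2r$, we get
\[
P_j\ge\frac{\e^{-L\cdot\mathrm{KL}(j/L\,\|\,q)}}{\sqrt{8j}}\ge\frac{\e^{-2}}{2\sqrt8\,r}\ge\frac{\e^{-4}}{r}.
\]
The elements of $W$ can be assigned to the blocks in $r!$ ways. Therefore
\[
\mu_b(\Omega(\Psi))=r!\prod_{j\in W}P_j\ge\Big(\frac r\e\Big)^r\Big(\frac{\e^{-4}}r\Big)^r=\e^{-5r}.\qedhere
\]
\end{proof}

\subsection{The constructions for large and small $B$}\label{app:simple}

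\begin{proof}[Proof of Lemma~\ref{lem:horn}]
Index the variables by $\mathbb Z_n$ and let
\[
\Phi=\bigwedge_{i\in\mathbb Z_n}\big(\neg x_{i+1}\vee\dots\vee\neg x_{i+k-1}\vee x_{i+k}\big).
\]
Every variable has degree $k$, and $\mathbf 1$ is a solution. It is the only solution with $k-1$ consecutive ones. In any other solution, the cyclic distance from each zero to the next lies in $\{1,\dots,k-1\}$. Such a solution has $j\ge n/(k-1)$ zeros, and it is determined by the position of one zero together with the $j$ distances. Hence
\[
\frac{\mu_b(\Omega(\Phi)\setminus\{\mathbf 1\})}{\mu_b(\mathbf 1)}\le n\sum_{j\ge n/(k-1)}\big((k-1)\e^{-b}\big)^j=\e^{-\Omega(n)},
\]
because $(k-1)\e^{-b}<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Take a minimally unsatisfiable $k$-SAT formula of maximum degree at most $f(k)+1$, and delete one clause $c$. The remaining formula has a solution $\tau$, and all its solutions falsify $c$. Number the variables so that $x_1,\dots,x_k$ are those of $c$. All solutions then agree with $\tau$ on $x_1,\dots,x_k$.

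For each $i>k$, add the clause that forbids agreeing with $\tau$ on $x_{i-k+1},\dots,x_{i-1}$ while disagreeing on $x_i$. By induction on $i$, the only solution is now $\tau$. Every degree has grown by at most $k$. Disjoint copies of this formula give infinitely many values of $n$.
\end{proof}

\end{document}
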